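# The Server Cost of Sparse Personalization in Device-Wise Network Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

In device-wise federated pruning, a server keeps one wide network, and each device obtains its model by masking channels. We ask how large the server must be when the $N$ device models are almost identical: each is a common base network with at most $D$ weights changed per channel. A channel mask cannot change a single weight, and copying the affected channels for every device makes the server up to $N$ times as expensive as the base. We show that the optimal worst-case factor is $N^{D/(D+1)+o(1)}$ for every fixed $D$, provided that no weight is changed by more than $N^{D/(D+1)}$ devices. With one changed weight per channel, the factor is about $\sqrt N$. The upper bound comes from an online algorithm that works at every width and depth and adds no device FLOPs. The lower bound holds for every ReLU server of the same depth. We also use the triangle removal lemma to prove that the factor $N^{o(1)}$ cannot be replaced by a constant.

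## 1. Introduction

Devices in federated learning hold different data, so they benefit from different models. They also have tight compute budgets, which favors small dense networks. Gao *et al.* [1] meet both needs with two levels of channel pruning. A server-side network stores the weights, and each device runs the sub-network selected by its own mask. They report an empirical trade-off between device accuracy and server FLOPs.

Personalization often requires very small changes. Sparse fine-tuning adapts a model by editing a small fraction of its weights [2]. This suggests a question about the server-side network:

> *If every device wants the same model except for a few weights per channel, how large must the server be for channel masks to deliver all of these models?*

The difficulty is that masks select whole rows and columns. If two devices keep the same row and the same column, they receive the same weight at the crossing. Even one edit per row therefore seems to require a private copy of every row, which multiplies the server cost by $N$. Counting parameters suggests the opposite conclusion, because in a wide layer all the edits together are far fewer than the base weights.

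The answer lies polynomially far from both predictions. Our contributions are as follows:

- We give an online algorithm that builds the server and the masks. For fixed $D$, if each weight is edited by at most $\ell$ devices, the server costs $\max\{N^{D/(D+1)},\ell\}\cdot N^{o(1)}$ times as much as the base.
- We prove that this is optimal up to $N^{o(1)}$, for every $\ell$. The lower bound only requires the masked networks to compute the correct functions within the original FLOPs budget.
- We show that $O(N^{D/(D+1)})$ is unattainable, even when no two devices edit the same weight.
- We show that with $\log_2 N$ edits per channel, private copies are already optimal up to a constant.

## 2. Related Works

**Federated Pruning and Model Sharing.** FjORD [3] assigns nested sub-networks to devices, and DWNP [1] learns device masks with a hypernetwork. Multi-task zipping [4] merges trained networks by sharing neurons. These methods do not determine the smallest shared network. Ferré *et al.* [5] separate neuron pruning from weight pruning in random networks, whereas our server may choose its weights freely. To our knowledge, the server cost of sparse personalization has not been studied.

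**Universal Graphs.** A server is an induced-universal weighted graph for the device models. Gavoille and Jacques [6] use block designs to embed any $t$ graphs from certain classes with an $O(\sqrt t)$ overhead in vertices. Their embeddings are edge-disjoint. In our setting, any edge-disjoint embedding costs a factor of at least $N$ in weights, and we improve on this by a power of $N$.

**Induced Matchings.** Ruzsa and Szemerédi [7] constructed graphs that decompose into large induced matchings, and Alon, Moitra and Sudakov [8] obtained nearly complete ones. These are the closest earlier results. They correspond to a zero base matrix in which the designer chooses the edit positions, and [8] then stores about one entry per edit. In our problem, distinct base weights pin every edit to a prescribed position, and we prove that such efficiency is impossible.

**Techniques.** Our distance test is Behrend's sphere argument [9], in the form used by Chandra, Furst and Lipton [10] and in [8]. Grouping indices after a permutation is revealed also appears in the protocols of [11, 12]. Our lower bound adapts the fingerprint method of Kleitman and Winston [13]. Combining such containers with a dense extremal theorem is a standard strategy [14], and we use the removal lemma of [7] for this step. Recovering ReLU weights from the function is studied in [15]. We prove the special case that we need.

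## 3. Method

### 3.1. Notations

A network has an input layer $V_0$, hidden layers $V_1,\dots,V_L$, and an output layer $V_{L+1}$. Consecutive layers are joined by dense affine maps, and hidden channels apply ReLU. Its FLOPs are
$$T=\sum_{l=0}^{L}|V_l|\,|V_{l+1}|.$$
A mask keeps a subset of each hidden layer, and the FLOPs of the sub-network count only the kept channels. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$, and we assume $N\ge2$.

### 3.2. Sparse Personalization Setting

Let $D\ge1$ and $1\le\ell\le N$ be integers. An *$(N,D,\ell)$-family* consists of a base network and $N$ device models with the same architecture. Model $n$ agrees with the base outside a set $E_n$ of weights between hidden layers, called its *edits*. We require that:

1. every channel is an endpoint of at most $D$ weights in each $E_n$;
2. every weight belongs to at most $\ell$ of the sets $E_n$.

A *server* is a network with the same depth, input layer and output layer as the base. It *hosts* the family if, for every $n$, some mask gives a sub-network that computes the same function as model $n$ with at most $T(\mathrm{base})$ FLOPs. We study
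$$\rho(N,D,\ell)=\sup_{\text{families}}\ \min_{\text{hosting servers}}\ \frac{T(\mathrm{server})}{T(\mathrm{base})},$$
where the supremum covers all widths and depths.

Call a hidden channel *odd* or *even* according to its layer. Every edit joins an odd channel to an even channel. Giving each device private copies of all even channels therefore shows that $\rho\le N$.

### 3.3. Generate Sub-networks from Labels

Suppose device $n$ assigns a label $c_n(v)$ to every hidden channel $v$. The server keeps one copy of $v$ for each label in use, and device $n$ keeps the copy $c_n(v)$. Copies inherit the base weights and biases. For each $uv\in E_n$, we write the edited value between the copies $c_n(u)$ and $c_n(v)$.

Every device receives exactly its own weights if
$$\big(c_{n'}(u),c_{n'}(v)\big)\ne\big(c_n(u),c_n(v)\big)\qquad\text{for all } uv\in E_n \text{ and } n'\ne n. \tag{1}$$
Our task is to satisfy Eq. (1) with few labels.

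### 3.4. Geometric Embeddings for Channels and Devices

Let $q=\min\{N^{1/(D+1)},N/\ell\}$. If $q<2$, we use private copies. Otherwise, we set
$$m=\lceil\sqrt{\log q}\,\rceil,\qquad b=\lfloor q^{1/m}\rfloor,\qquad G=[b]^m\subset\mathbb Z^m,$$
and run Algorithm 1. All random points are independent and uniform in $G$, and sums are taken in $\mathbb Z^m$.

> **Algorithm 1: Building Server-side and Device-side Networks**
>
> **Initialization:** draw a point $\phi(u)$ for every odd channel $u$.
>
> **For** $n=1,\dots,N$:
>
> 1. Draw points $z_1^n,\dots,z_D^n$.
> 2. For every odd channel $u$, set $c_n(u)=\big(\|\phi(u)-z_t^n\|^2\big)_{t\in[D]}$.
> 3. For every even channel $v$:
>    - List the points $\phi(u)$ with $uv\in E_n$. Pad the list with fresh random points to obtain $x_1,\dots,x_D$.
>    - Set $y=(x_t+z_t^n)_{t\in[D]}$ and $\tau=(\|x_t-z_t^n\|^2)_{t\in[D]}$.
>    - Put $n$ in the $D$ buckets $(v,t,y,x_t)$, $t\in[D]$.
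>    - Let $\chi$ be the least positive color not used at $v$ by an earlier device in these buckets.
>    - Set $c_n(v)=(y,\tau,\chi)$.
> 4. Create any missing copies and write the edits as in Section 3.3.

A bucket is indexed by $D+1$ points, but the label stores only $D$ points, some distances and a color. The omitted point accounts for the saving of a factor of about $q$.

The algorithm reproduces the weights themselves. It therefore also applies to other activations, and to convolutional layers with kernels in place of scalar weights.

### 3.5. Theoretical Guarantee of Server Size

**Theorem 3.1.** *For all $N,D,\ell$,*
$$\rho(N,D,\ell)\le\max\{N^{D/(D+1)},\ell\}\cdot2^{22\sqrt{D\log N}}.$$

**Theorem 3.2.** *The following hold for every $1\le\ell\le N$, already for networks with two hidden layers.*

1. *For every $D$ and $K>0$ there is an $N_0(D,K)$ such that $\rho(N,D,\ell)\ge K N^{D/(D+1)}$ for $N\ge N_0$.*
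2. *$\rho(N,D,\ell)\ge\ell/18$.*
3. *If $D\ge\log N$, then $\rho(N,D,\ell)\ge N/66$.*

For fixed $D$ and $\ell\le N^{D/(D+1)}$, the two theorems give
$$\omega(1)\le\frac{\rho(N,D,\ell)}{N^{D/(D+1)}}\le2^{O(\sqrt{\log N})}.$$
Appendix A proves Theorem 3.1. Section 4 describes the hard instances, and Appendices B and C prove Theorem 3.2.

## 4. Worst-Case Analysis

### 4.1. Settings

**Models.** For $k\ge3$ and a $k\times k$ matrix $W$, let
$$f_W(x)=\mathrm{ReLU}\big(W\,\mathrm{ReLU}(x)-\mathbf 1\big),\qquad x\in\mathbb R^k.$$
This network has two hidden layers, identity first and last matrices, and $3k^2$ FLOPs. Given $E_1,\dots,E_N\subseteq[k]^2$, we choose all base entries of $W$ and all edited values to be algebraically independent over $\mathbb Q$. We take them close to the corresponding entries of $\mathbf 1\mathbf 1^\top-I/2$. Then every device matrix is positive and invertible, and each of its columns has a unique minimum on the diagonal. We call such a family *generic*.

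**Labelings.** Let $X$ and $Y$ be disjoint copies of $[k]\times[N]$, whose elements are labeled rows and labeled columns. A *labeling* assigns to each device sets $X_n\subseteq X$ and $Y_n\subseteq Y$. Each of these sets contains exactly one element with each first coordinate.

Elements of $X\times Y$ are *cells*. Device $n$ has one cell in $X_n\times Y_n$ at each position $(i,j)$. The *cost* of the labeling is $\big|\bigcup_n X_n\times Y_n\big|$.

Let $U_n\subseteq[k]^2$ be the set of positions at which the cell of device $n$ belongs to no other device. The labeling *protects* the edits if $E_n\subseteq U_n$ for all $n$.

### 4.2. Results

A general server may reorder or rescale channels, or use one channel in different roles for different devices. On wide generic families, it still yields a cheap labeling.

**Proposition 4.1.** *If $k\ge4N^2$ and a server hosts a generic family, then some labeling of cost at most $T(\mathrm{server})$ protects the edits.*

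Random edits, however, admit no cheap labeling.

**Proposition 4.2.** *Let each $E_n$ be the union of the graphs of $D$ permutations of $[k]$, with all $ND$ permutations independent and uniform. For every $k$, the probability that some labeling of cost at most $sk^2$ protects the edits is at most $2^{-kN}$ in each of these cases:*

- *(a) $D\ge\log N$ and $s=N/(8e)$;*
- *(b) $s=N^{D/(D+1)}/4$ and $N\ge N_0(D)$;*
- *(c) $s=KN^{D/(D+1)}$ and $N\ge N_0(D,K)$.*

Case (b) is elementary and explains the exponent. There are roughly $s^{kN}$ labelings of cost $sk^2$, and each succeeds with probability at most $(es/N)^{DkN}$. Success thus requires $s^{D+1}\gtrsim N^D$. Case (c) gains an arbitrarily large constant, by showing that most private cells of most labelings are confined to a small set.

## 5. Conclusion

We determined the exponent of the server cost of sparse personalization. With $D$ edits per channel and little overlap between devices, it is $D/(D+1)$, and an additional unbounded factor is necessary. The growth rate of that factor remains open.

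Our saving is asymptotic, and the constants give no improvement at practical values of $N$. The lower bounds concern exact computation at the original depth and device budget. They do not cover approximate hosting or devices with spare FLOPs.

## A. Proof for the Guarantee of Algorithm 1

Note that $N/q=\max\{N^{D/(D+1)},\ell\}$. If $q<2$, private copies cost a factor $N\le2N/q$, which suffices. Assume $q\ge2$ and put $g=|G|$. Then
$$q/2^m\le g\le q\le2^{m^2},\qquad |G+G|\le2^mg.$$
Since $b\le2^m$, squared distances in $G$ take at most $mb^2\le8^m$ values.

### A.1. Useful Lemmas

**Lemma A.1.** *The labels of Algorithm 1 always satisfy Eq. (1).*

*Proof.* Let $uv\in E_n$ with $v$ even, and let $u$ occupy slot $t$ in the list of device $n$. Suppose $n'\ne n$ has the same labels at $u$ and $v$. Write $x=\phi(u)$, $z=z_t^n$ and $z'=z_t^{n'}$, and let $x'$ be the point of $n'$ in slot $t$ at $v$. Equality of the labels gives
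$$x+z=x'+z',\qquad \|x-z\|=\|x'-z'\|=\|x-z'\|.$$
By the first equation, $x-z'$ is the midpoint of $x-z$ and $x'-z'$. These three vectors lie on one sphere, so they coincide. Hence $x=x'$, and the two devices share a bucket at $v$. Their colors therefore differ, a contradiction. □

**Lemma A.2.** *For each even channel $v$, the largest bucket size $A_v$ satisfies $\mathbb E A_v\le6Dm^2N/g^{D+1}$.*

*Proof.* Put $\beta=N/g^{D+1}\ge1$. For independent $\xi_i\in[0,1]$ and $\lambda>1$, convexity gives
$$\mathbb E\,\lambda^{\sum_i\xi_i}\le\exp\Big((\lambda-1)\sum_i\mathbb E\xi_i\Big). \tag{2}$$
Fix a bucket $(v,t,y,a)$ and let $A$ be its size. Let $H$ be the number of devices whose point in slot $t$ at $v$ equals $a$.

Condition on $\phi$ and the padding points. Each of these $H$ devices enters the bucket independently, with probability at most $g^{-D}$. By Eq. (2), the conditional mean of $2^{A/\beta}$ is at most $e^{Hg/N}$.

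Now group the devices by the channel in slot $t$, with each padded device in its own group. Each group has at most $\ell\le N/g$ members. Thus $Hg/N$ is a sum of independent variables in $[0,1]$ with total mean $1$. Applying Eq. (2) again gives $\mathbb E\,2^{A/\beta}\le e^{e-1}<6$.

There are at most $J=Dg(2^mg)^D$ buckets at $v$. Jensen's inequality gives $\mathbb EA_v\le\beta\log(6J)\le6Dm^2\beta$. □

### A.2. Proof of Theorem 3.1

By Lemma A.1, the server hosts the family. An odd channel has at most $8^{mD}$ copies. An even channel $v$ uses at most $DA_v$ colors, so its expected number of copies is at most
$$(2^mg)^D\cdot8^{mD}\cdot\frac{6D^2m^2N}{g^{D+1}}\le2^{8mD}\,\frac Nq.$$
Here we used $6(mD)^2\le8^{mD}$ and $g\ge q/2^m$.

Every base weight therefore has at most $2^{11mD}N/q$ copies in expectation, and some outcome attains this FLOPs ratio. Finally, $mD\le2D\sqrt{\log q}\le2\sqrt{D\log N}$. □

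## B. Proof for the Lower Bound on Labelings

Throughout this section, $M=sk^2$.

### B.1. Useful Lemmas

**Lemma B.1.** *Consider $k$ disjoint sets with $A$ elements in total, of which $A'$ are marked, and let $0<\theta\le1$. The number of ways to pick one element from each set, with at least $t$ of them marked, is at most $\theta^t\big((A+A'/\theta)/k\big)^k$.*

*Proof.* Give marked elements weight $1/\theta$ and the others weight $1$. Each counted choice has product weight at least $\theta^{-t}$. By AM–GM, the total product weight of all choices is at most $((A+A'/\theta)/k)^k$. □

Let $U'\subseteq U\subseteq[k]^2$, and let $\pi$ be the graph of a uniform permutation. Since $k!\ge(k/e)^k$, the lemma gives
$$\Pr\big[\pi\subseteq U,\ |\pi\cap U'|\ge t\big]\le\theta^t\left(\frac{e\,(|U|+|U'|/\theta)}{k^2}\right)^k. \tag{3}$$

The next lemma gives most devices a short description, in the form of a rectangle that contains their labels.

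**Lemma B.2.** *Fix $D,K$ and $0<\delta\le1/2$. Let $s=KN^{D/(D+1)}$ and $k\ge N/s$, with $N$ sufficiently large. Each labeling of cost at most $M$ can be assigned one of at most $2^{kN}$ records. The record determines:*

- *a proper subset of "listed" devices together with their labels, and hence the set $B$ of their cells;*
- *for each unlisted $n$, sets $P_n\supseteq X_n$ and $Q_n\supseteq Y_n$ with $|(P_n\times Q_n)\setminus B|\le\delta|P_n||Q_n|$.*

*Proof.* Put $\gamma=(\log N)^{-2}$ and start with $B=\emptyset$. While some device has more than $\gamma^3k^2$ cells outside $B$, list it and add its cells to $B$. At most $s/\gamma^3\le\gamma N$ devices are listed.

Fix an unlisted $n$. Call $y\in Y_n$ *typical* if at most $\gamma^2k$ elements $x\in X_n$ have $(x,y)\notin B$. All but at most $\gamma k$ elements of $Y_n$ are typical.

Start with $P=X$ and $F=\emptyset$. While some typical $y$ has $(x,y)\notin B$ for more than $(\delta/2)|P|$ elements $x\in P$, add $y$ to $F$ and delete those elements from $P$. After $t\le1/\gamma$ steps we have $|X_n\setminus P|\le\gamma k$, so
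$$k/2\le|P|\le(1-\delta/2)^t\,kN.$$
This forces $t\le(2/\delta)\ln(2N)<\lfloor1/\gamma\rfloor$. The loop therefore stops with $|F|\le1/\gamma\le\gamma k$.

Let $Q$ consist of all $y\in Y$ that have $(x,y)\notin B$ for at most $(\delta/2)|P|$ elements $x\in P$. It contains every typical $y$. Set $P_n=P\cup X_n$ and $Q_n=Q\cup Y_n$. The fraction of $P_n\times Q_n$ outside $B$ is at most $\delta/2+2\gamma\le\delta$.

The sets $B$ and $F$ determine $P$ and $Q$. For this device it thus suffices to record $F$, $X_n\setminus P$ and $Y_n\setminus Q$, each of size at most $\gamma k$. The number of records is at most
$$2^N\cdot N^{2\gamma kN}\cdot(eN/\gamma)^{3\gamma kN}\le2^{kN},$$
because $\gamma\log N\to0$ and $k\ge N/s\to\infty$. □

### B.2. Completion Lemma

The triangle removal lemma [7] states that for every $\varepsilon>0$ there is a $\delta>0$ such that every graph with $h$ vertices and fewer than $\delta h^3$ triangles can be made triangle-free by deleting at most $\varepsilon h^2$ edges.

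We use its weighted form. Give a finite tripartite graph nonnegative vertex weights that sum to at most $1$ in each part, and weight edges and triangles by products. *If the triangles have total weight below a suitable $\delta_0(\varepsilon)>0$, then some set of edges of total weight at most $\varepsilon$ meets all triangles.*

To derive this, assume by continuity that the weights are rational with denominator $h$. Replace a vertex of weight $w$ by $hw$ copies, and pad with isolated vertices to a total of $3h$. Remove all triangles by deleting at most $\varepsilon h^2/3$ edges. Then select each original edge that lost at least a third of its copies, including edges with no copies. The selected edges have weight at most $\varepsilon$, and a random copy of any triangle shows that it contains one of them.

**Lemma B.3.** *For every $0<\theta<1$ there is a $0<\delta\le1/2$ with the following property. Let $|B|\le M$, and let $P_n\times Q_n$, $n\in Z$, be nonempty rectangles, each with at most a $\delta$ fraction of its cells outside $B$. Then there are a set $R$ of at most $\theta M$ cells and subsets $P'_n\subseteq P_n$, $Q'_n\subseteq Q_n$ such that*
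$$P'_n\times Q'_n\subseteq B\cup R,\qquad\frac1{|Z|}\sum_{n\in Z}\big(|P_n||Q_n|-|P'_n||Q'_n|\big)\le\theta M.$$

*Proof.* Put $\kappa=\theta/22$ and choose $0<\delta<\min\{\kappa,\kappa^2\delta_0(\kappa^4)\}$. The areas $a_n=|P_n||Q_n|$ are at most $2M$. Define
$$\mu(x)=\frac1{|Z|}\sum_{n:\,x\in P_n}\frac{|Q_n|}{2M},\qquad\nu(y)=\frac1{|Z|}\sum_{n:\,y\in Q_n}\frac{|P_n|}{2M}.$$
Each has total mass at most $1$.

We first trim the rectangles. The *loss* is the average number of cells removed, and $P_n,Q_n$ always denote the original sets.

1. Empty every rectangle with $a_n<\kappa M$. The loss is at most $\kappa M$.
2. Remove $x$ from rectangle $n$ if $\mu(x)>1/(\kappa|P_n|)$. At most $\kappa|P_n|$ elements qualify, so the loss is at most $2\kappa M$.
3. Remove $x$ from rectangle $n$ if $\mu(x)<\kappa|Q_n|/M$.

To bound the loss in step 3, let $d(x)$ count the cells of $B$ in row $x$. If $d(x)<|Q_n|/2$, at least half of $\{x\}\times Q_n$ lies outside $B$. Such removals lose at most $4\delta M\le4\kappa M$ in total. Otherwise $\mu(x)<2\kappa d(x)/M$, and removing $x$ even from every rectangle loses only $2M\mu(x)<4\kappa d(x)$. These losses also sum to at most $4\kappa M$.

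Apply steps 2 and 3 symmetrically to the columns. The total loss so far is at most $21\kappa M$, and every surviving cell $(x,y)$ of rectangle $n$ satisfies
$$\kappa^3/M\le\mu(x)\nu(y)\le1/(\kappa^2a_n). \tag{4}$$

Form a tripartite graph on the rows, the columns and $Z$, with weights $\mu$, $\nu$ and $1/|Z|$. Join $n$ to its surviving rows and columns. Join $x$ to $y$ if $(x,y)\notin B$ and $\mu(x)\nu(y)\ge\kappa^3/M$. By Eq. (4), the triangles have weight at most $\delta/\kappa^2$. We can therefore destroy them by deleting edges of weight at most $\kappa^4$.

Let $R$ be the set of deleted row–column edges. Then $|R|\le\kappa M$. For each deleted edge $nx$ or $ny$, remove that row or column from rectangle $n$. By step 3, each removal loses at most $M/\kappa$ times the weight of the edge, for a total of at most $\kappa^3M$.

The overall loss is at most $22\kappa M=\theta M$. By Eq. (4), a remaining cell outside $B\cup R$ would form a triangle, so there is none. □

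### B.3. Proof of Proposition 4.2

A labeling of cost at most $M$ has $\sum_n|U_n|\le M$. By Eq. (3) with $U'=\emptyset$ and $t=0$, followed by AM–GM, it protects the edits with probability at most $(es/N)^{DkN}$.

**Case (a).** There are $N^{2kN}\le4^{DkN}$ labelings. The union bound gives at most $2^{-DkN}$.

**Case (b).** Some cyclic diagonal of $[k]^2$ carries at most $sk$ used cells, say $s_1,\dots,s_k$ at its $k$ positions. This diagonal meets every row and column, so the devices' cells on it determine the labeling. We specify:

- the diagonal, in $k$ ways;
- the numbers $s_i$, in at most $2^{sk}$ ways;
- the used cells, in at most $N^{2sk}$ ways;
- the cell of each device at each position, in $\prod_is_i^N\le s^{kN}$ ways.

For large $N$, the product is at most $(2s)^{kN}$. The claim follows from $2s(es/N)^D\le1/2$.

**Case (c).** Protection requires at least $Nk$ distinct cells, so we may assume $k\ge N/s$. Choose $0<\theta<1$ with
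$$18\,\theta^{1/4}(2e)^DK^{D+1}\le1/2.$$
Take $\delta$ from Lemma B.3 and apply Lemma B.2. Fix a record that occurs, and let $Z$ be its set of unlisted devices. Choose $R,P'_n,Q'_n$ by Lemma B.3, depending only on the record.

Consider a labeling with this record. Call $n\in Z$ *inner* if $|X_n\setminus P'_n|\le k/4$ and $|Y_n\setminus Q'_n|\le k/4$. Let $I$ be the number of inner devices. For each $n\in[N]$, let $U'_n\subseteq U_n$ consist of the positions whose cell lies in $R$. Then
$$\sum_n\big(|U_n|+|U'_n|/\theta\big)\le2M.$$

Suppose $n$ is inner and a permutation lies in $U_n$. At least $k/2$ of its cells lie in $P'_n\times Q'_n\subseteq B\cup R$. None lies in $B$, since cells of $B$ belong to listed devices. So at least $k/2$ of its positions lie in $U'_n$. By Eq. (3) and AM–GM, the labeling protects the edits with probability at most
$$\theta^{kI/2}\,(2es/N)^{DkN}. \tag{5}$$

It remains to sum $\theta^{kI/2}$ over the labelings with this record. Put
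$$b_n=|P_n||Q_n|+\big(|P_n||Q_n|-|P'_n||Q'_n|\big)/\theta.$$
The average of $b_n$ over $Z$ is at most $3M$. By Lemma B.1, device $n$ has at most $(b_n/k^2)^k$ choices of $(X_n,Y_n)$. The number of choices with $|X_n\setminus P'_n|>k/4$ is at most
$$\theta^{k/4}\left(\frac{(|P_n|+|P_n\setminus P'_n|/\theta)\,|Q_n|}{k^2}\right)^k\le\theta^{k/4}(b_n/k^2)^k,$$
and the same bound holds for columns.

Weight inner choices by $\theta^{k/2}$ and the others by $1$. The choices of device $n$ then have total weight at most $3\theta^{k/4}(b_n/k^2)^k$. Multiplying over $Z$ and using AM–GM gives
$$\sum\theta^{kI/2}\le(9\theta^{1/4}s)^{k|Z|}\le(9\theta^{1/4}s)^{kN}$$
for large $N$. Combining this with Eq. (5) and summing over all records bounds the probability by
$$\big(18\,\theta^{1/4}s\,(2es/N)^D\big)^{kN}=\big(18\,\theta^{1/4}(2e)^DK^{D+1}\big)^{kN}\le2^{-kN}.\qquad\square$$

## C. Proof for the Lower Bound on Servers

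### C.1. From Functions to Weights

**Lemma C.1.** *Let $W$ be a device matrix of a generic family. Suppose that*
$$h(x)=C\,\mathrm{ReLU}\big(W'\,\mathrm{ReLU}(Ax+a)+b\big)+c$$
*has at most $3k^2$ FLOPs and equals $f_W$. Then $W'$ is obtained from $W$ by permuting and positively rescaling its rows and columns.*

*Proof.* The Jacobian of $f_W$ equals $W$ on the open polyhedron $\Pi=\{x>0,\ Wx>\mathbf 1\}$. So both hidden widths of $h$ are at least $k$. The FLOPs bound makes them exactly $k$, and $A,W',C$ are invertible.

On a dense open set, the Jacobian of either network is invertible exactly when all of its hidden units are active. Two open convex sets that agree on a dense open set are equal, so
$$\Pi=\{Ax+a>0,\ W'(Ax+a)+b>0\}.$$

Each of the $2k$ original inequalities of $\Pi$ defines a facet. For $x_j=0$, take the other coordinates large. For $(Wx)_i=1$, take a positive point near $e_i/W_{ii}$ and use the unique minimum in column $i$. Hence the two lists of $2k$ affine forms agree up to order and positive factors.

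Just beyond an interior point of a facet, exactly one unit of $h$ is inactive. The kernel of the Jacobian there is a line parallel to the other $k-1$ facets from that unit's layer. For the facet $x_1=0$, this line is spanned by $e_1$, which is parallel to no facet $(Wx)_i=1$. So the $k$ coordinate facets all come from one layer of $h$.

If this were the second layer, then $Ax+a$ would equal $Wx-\mathbf 1$ up to order and positive factors. Then $h$ would be constant on $\{Wx\le\mathbf 1\}$. But this set contains both $0$ and points with arbitrarily large first coordinate, so $f_W$ is not constant on it.

The coordinate facets therefore come from the first layer. Matching the affine forms in each layer proves the claim. □

In particular, the *cross-ratio* $w_{11}w_{22}/(w_{12}w_{21})$ of any $2\times2$ block of $W$ equals that of the corresponding block of the server's middle matrix.

### C.2. Proof of Proposition 4.1

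By Lemma C.1, each device matches its rows and columns with $k$ rows and $k$ columns of the server's middle matrix. Let $w_n(r,c)$ be the entry of device $n$ matched with the server entry $(r,c)$.

Suppose that devices $n\ne n'$ share at least three rows and three columns. Take shared entries $(r,c)$ and $(r',c')$ with $r\ne r'$ and $c\ne c'$. The two devices have equal cross-ratios on this block. By algebraic independence,
$$w_n(r,c)\in\{w_{n'}(r,c),\,w_{n'}(r',c')\}.$$
Two different choices of $(r',c')$ give different values of $w_{n'}(r',c')$. Hence $w_n(r,c)=w_{n'}(r,c)$. Every shared entry thus represents the same position for both devices, and neither device edits it.

Call a row of device $n$ *exceptional* if it is shared with some device that has at most two rows in common with $n$. Define exceptional columns in the same way. Each device has at most $2N$ of each kind.

Give every exceptional row and column a fresh label, and label the others by their server index. At most $N$ labels occur at each base row or column, so we may rename them into $[N]$.

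At most $4N^2k\le k^2$ cells involve a fresh label, and these cells are private. By the overlap argument above, the other cells correspond to distinct server entries, and no edit lies in a shared cell. The labeling therefore protects the edits. The server's first matrix has at least $k^2$ entries, so the cost is at most $T(\mathrm{server})$. □

### C.3. Proof of Theorem 3.2

**Parts 1 and 3.** Take $k=4N^2D^2$ and draw the permutations of Proposition 4.2 one at a time. The Egorychev–Falikman theorem [16] implies that a $d$-regular bipartite graph with $k$ vertices per side has at least $k!\,(d/k)^k$ perfect matchings. Given $t<ND$ disjoint permutations, the next one therefore avoids them with probability at least $(1-t/k)^k\ge e^{-2t}$.

All permutations are thus disjoint with probability at least $e^{-N^2D^2}>2^{-kN}$. So there are pairwise disjoint edit sets that no labeling of cost at most $sk^2$ protects. Their generic family is an $(N,D,1)$-family. By Proposition 4.1, every server hosting it has more than $sk^2$ FLOPs, so $\rho\ge s/3$.

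Case (c), with $3K$ in place of $K$, gives part 1. Case (a) gives part 3, since $24e<66$.

**Part 2.** Take $k=3\lceil N/\ell\rceil\le6N/\ell$, and let device $n$ edit the positions $(i,\,i+n\bmod k)$. The generic family is an $(N,1,\ell)$-family.

Since $k\ge3$, each edit lies in a $2\times2$ block whose other three entries that device leaves unchanged. By Lemma C.1, the edited value is a rational function of the base entries and the server entries. The $Nk$ edited values are algebraically independent over the field generated by the base entries. Comparing transcendence degrees shows that the server has at least $Nk$ entries. Hence $\rho\ge N/(3k)\ge\ell/18$. □
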